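# A direct proof of the linear description of chance-constrained 0-1 sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Klopfenstein showed that the 0-1 solutions of separate linear chance constraints, with arbitrary distributions, are characterized by inequalities built from a basic scenario. Here deterministic rows are kept unchanged, and the quantiles in the inequalities are assumed finite, as they always are for positive tolerances. We prove this theorem by one computation: at a 0-1 point, the tightest inequality of a row is the chance constraint itself, written with a quantile. Both inclusions follow together, with no validity lemma and no perturbation of the coefficients. The proof only needs the quantiles to be non-negative. For a row with at least two uncertain coefficients, this condition is also necessary for exactness at every right-hand side. Under the same condition, a fractional point that satisfies the basic inequality of a row violates at most two inequalities of that row.

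*keywords:* chance-constrained programming, integer linear programming, quantiles, integer L-shaped cuts

## 1 Introduction

A chance constraint requires a random inequality to hold with a prescribed probability [2]. Many exact methods for such constraints assume finitely many scenarios: see the survey [4], and [7] for binary packing problems. For 0-1 variables and general distributions, Wu and Küçükyavuz [9] use a probability oracle to detect infeasible points, and remove them with no-good cuts. Earlier, Klopfenstein [3] had given an explicit family of inequalities, defined from a *basic scenario*, whose 0-1 solutions are exactly the feasible points. This is Proposition 1 of [3], on which the branch-and-cut algorithm of that paper rests.

The only proof of this theorem known to us is the original one. It is elementary, but takes four statements, each argued by contradiction. The inequality given by the basic scenario is shown to be valid (Lemma 2 of [3]), and two properties of the quantiles are established (Lemma 3). Validity of the whole family is then obtained by perturbing a coefficient, distinguishing two cases and passing to the limit (Lemma 5). A last argument gives the reverse inclusion.

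Our proof combines two known ideas. The first is the standard equivalence between a chance constraint and a bound on a quantile (see e.g. [5, Section 2.2]). The second underlies the integer L-shaped cuts of Laporte and Louveaux [6] (see also [1]): a function on the 0-1 points is a maximum of affine functions, each exact at one point and at most a common lower bound at the others. The inequalities of [3] are precisely such cuts, for a quantile function with lower bound zero. Several ingredients also appear in [3], including the rearrangement (4) below and the remark that an inequality is dominated by the basic one away from its own 0-1 point. Our contribution is to replace the four statements by one exact evaluation of a maximum. No result from these references is used in the proofs.

Section 2 sets the notation, and Section 3 contains the whole proof. The next two sections give by-products, on the choice of the scenario (Section 4) and on separation (Section 5).

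## 2 Notations and preliminaries

### 2.1 The feasible set

Let $I=\{1,\dots,n\}$ and $J=\{1,\dots,m\}$. The data are a real random $m\times n$ matrix $A$ with arbitrary joint distribution, a vector $b\in\mathbb R^m$, and tolerances $\varepsilon_j\in[0,1)$. We study

$$X=\bigcap_{j\in J}X_j,\qquad X_j=\big\{x\in\{0,1\}^n \mid \mathbb P(A_jx\le b_j)\ge 1-\varepsilon_j\big\}.$$

Let $U_j$ be the set of indices $i\in I$ such that $A_{ji}$ is not almost surely constant. The symmetric difference of two sets is written $S\triangle T$.

### 2.2 Scenarios and their inequalities

A *scenario* for row $j$ is a vector $\underline A_j\in\mathbb R^n$ that agrees with the constant entries of $A_j$ outside $U_j$. For $S\subseteq U_j$, set $\eta_j(S)=\sum_{i\in S}(A_{ji}-\underline A_{ji})$, and define the quantile

$$D_j(S)=\sup\big\{d\in\mathbb R \mid \mathbb P(\eta_j(S)\le d)<1-\varepsilon_j\big\}. \tag{1}$$

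In particular, $D_j(\emptyset)=0$. A distribution function has limits $0$ and $1$ at $-\infty$ and $+\infty$. Hence the set in (1) is never empty, and $D_j(S)$ is finite whenever $\varepsilon_j>0$.

**Definition 1** ([3]) *The scenario $\underline A_j$ is* basic *if*

$$\mathbb P(\eta_j(S)\le 0)<1-\varepsilon_j\quad\text{for all non-empty } S\subseteq U_j. \tag{2}$$

Condition (2) says that $0$ belongs to the set in (1). Thus $D_j\ge0$ for every basic scenario.

With each non-empty $S\subseteq U_j$, [3] associates the inequality

$$\sum_{i\in S}\big[\underline A_{ji}+D_j(S)\big]x_i+\sum_{i\in U_j\setminus S}\big[\underline A_{ji}-D_j(S)\big]x_i+\sum_{i\notin U_j}\underline A_{ji}x_i\le b_j+(|S|-1)D_j(S). \tag{3}$$

Collecting the terms in $D_j(S)$, it reads

$$\big(1-h_S(x)\big)D_j(S)\le b_j-\underline A_jx,\qquad\text{where}\quad h_S(x)=\sum_{i\in S}(1-x_i)+\sum_{i\in U_j\setminus S}x_i. \tag{4}$$

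## 3 The linear description of $X$

### 3.1 Statement and proof

**Proposition 1** *Let $U_j\neq\emptyset$, and suppose that $D_j$ is finite. If $\underline A_j$ is basic, or more generally if $D_j\ge0$, then*

$$X_j=\big\{x\in\{0,1\}^n\mid x \text{ satisfies (3) for all non-empty } S\subseteq U_j\big\}.$$

*Hence, if these assumptions hold for every uncertain row, $X$ is the set of 0-1 points that satisfy all inequalities (3) and the deterministic rows.*

**Proof:** Take $x\in\{0,1\}^n$, and set $T=\{i\in U_j\mid x_i=1\}$ and $s=b_j-\underline A_jx$.

A distribution function is non-decreasing and right-continuous, so the set in (1) is the open half-line $(-\infty,D_j(S))$. Since $\mathbb P(A_jx\le b_j)=\mathbb P(\eta_j(T)\le s)$, this gives

$$x\in X_j\iff D_j(T)\le s. \tag{5}$$

On the other hand, $h_S(x)=|S\triangle T|$, and the largest left-hand side in (4) is

$$\max_{\emptyset\ne S\subseteq U_j}\big(1-|S\triangle T|\big)D_j(S)=D_j(T). \tag{6}$$

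Indeed, every term with $S\ne T$ is at most $0$, and $0\le D_j(T)$. The value $D_j(T)$ is attained at $S=T$, or at any singleton if $T=\emptyset$.

By (6), $x$ satisfies all inequalities (4) if and only if $D_j(T)\le s$. By (5), this means $x\in X_j$. □

The *basic inequality* $\underline A_jx\le b_j$, from which the original proof starts, is now a consequence: on $X_j$, we have $s\ge D_j(T)\ge0$. Note also that the variables outside $U_j$ were never required to be binary. The same proof therefore covers the mixed-integer extension in Section 2.2 of [3].

### 3.2 Degenerate rows

Two conventions are implicit in the statement of [3]. Making them explicit loses no case.

**Deterministic rows:** If $U_j=\emptyset$, the row produces no inequality (3). It is already linear and has to be kept, as the single constraint $x_1\le0$ shows.

**Infinite quantiles:** If $\varepsilon_j=0$ and $\eta_j(S)$ is not essentially bounded above, then $D_j(S)=+\infty$ and (3) is undefined. In this case, replace every infinite value of $D_j$ by $M=1+|b_j|+\sum_{i\in I}|\underline A_{ji}|$. Equivalence (5) is preserved, because $s<M$ at every 0-1 point. Identity (6) is preserved, because it only uses $D_j\ge0$ and $D_j(\emptyset)=0$. So Proposition 1 holds with these coefficients.

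### 3.3 A small example

We take the example of [3, Section 4.3], namely $\mathbb P(a_1x_1+a_2x_2\le2)\ge4/5$, where $a_1$ and $a_2$ are independent and uniform on $[0,1]$ and $[1,2]$. For the scenario $(0,1)$, we have $D(\{1\})=D(\{2\})=4/5$ and $D(\{1,2\})=\gamma$, where $\gamma=2-\sqrt{2/5}>1$. The table lists the left-hand sides of (4) and their common right-hand side $s$.

| $x$ | $S=\{1\}$ | $S=\{2\}$ | $S=\{1,2\}$ | $D(T)$ | $s$ |
|---|---|---|---|---|---|
| $(0,0)$ | $0$ | $0$ | $-\gamma$ | $0$ | $2$ |
| $(1,0)$ | $4/5$ | $-4/5$ | $0$ | $4/5$ | $2$ |
| $(0,1)$ | $-4/5$ | $4/5$ | $0$ | $4/5$ | $1$ |
| $(1,1)$ | $0$ | $0$ | $\gamma$ | $\gamma$ | $1$ |

On each line, the largest left-hand side is $D(T)$. It exceeds $s$ only at $(1,1)$, the one infeasible point.

## 4 On the choice of the scenario

It is remarked in [3, Section 4.1] that limits of basic scenarios can also be used in (3). With at least two uncertain coefficients, no other scenario works for all right-hand sides.

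**Proposition 2** *Let $|U_j|\ge2$, and let $\underline A_j$ be a scenario for which $D_j$ is finite. The following are equivalent:*

*(i) $D_j\ge0$;*

*(ii) for every $b_j\in\mathbb R$, the 0-1 solutions of the inequalities (3) of row $j$ are exactly the points of $X_j$;*

*(iii) $\underline A_j$ is a limit of basic scenarios.*

**Proof:** Since $D_j$ does not depend on $b_j$, Proposition 1 shows that (i) implies (ii).

Assume (ii), and let $T\subseteq U_j$ be non-empty. As $|U_j|\ge2$, there is a non-empty $S\subseteq U_j$ with $|S\triangle T|=1$. Let $x$ be the characteristic vector of $T$, and choose $b_j=\underline A_jx+D_j(T)$. Then $x\in X_j$ by (5), whose proof uses no sign condition. At this point, inequality (4) for $S$ reads $0\le D_j(T)$. This proves (i).

Finally, the set in (1) is $(-\infty,D_j(S))$, so a scenario is basic exactly when $D_j(S)>0$ for all non-empty $S$. Moreover, $D_j(S)+\sum_{i\in S}\underline A_{ji}$ does not depend on the scenario. Hence (iii) implies (i) by continuity. Conversely, lowering every $\underline A_{ji}$, $i\in U_j$, by $\delta>0$ raises $D_j(S)$ by $\delta|S|$. Under (i), this gives a basic scenario for each $\delta>0$, and (iii) follows. □

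## 5 Separation at fractional points

In [3, Section 5.1], fractional points are separated by a greedy heuristic. An exact method is given there when the deviations $A_{ji}-\underline A_{ji}$ are independent and identically distributed. Once the basic inequality is satisfied, form (4) gives an exact method for all distributions. The argument is analogous to that of Taghavi and Siegel [8, Theorem 1], who show that a point of the cube violates at most one inequality of a parity check.

**Proposition 3** *Let $U_j\ne\emptyset$, and let $D_j$ be finite and non-negative. Let $x\in[0,1]^n$ satisfy $\underline A_jx\le b_j$. Set $R=\{i\in U_j\mid x_i>1/2\}$, and choose $k\in U_j$ minimizing $|x_k-1/2|$. If $x$ violates (3) for a set $S$, then $S=R$ or $S=R\triangle\{k\}$.*

**Proof:** Put $f_i=\min\{x_i,1-x_i\}$, so that $f_i\le f_k\le1/2$ for all $i\in U_j$. Index $i$ contributes $1-f_i$ to $h_S(x)$ if $i\in S\triangle R$, and $f_i$ otherwise. In particular, $k$ always contributes at least $f_k$.

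If $S$ is neither $R$ nor $R\triangle\{k\}$, then $S\triangle R$ contains some $l\ne k$, and

$$h_S(x)\ge(1-f_l)+f_k\ge1.$$

The left-hand side of (4) is then non-positive, while its right-hand side is non-negative. □

At such a point, all violated inequalities of the row are thus found with $O(n)$ arithmetic operations and at most two evaluations of $D_j$. The cost of an evaluation depends on the distribution.

## 6 Conclusion

At a 0-1 point, a chance constraint and its family of inequalities express the same comparison between a quantile and a slack. This proves Klopfenstein's characterization in both directions at once. The only role of the basic scenario is to make the quantiles non-negative, and the same property leaves at most two inequalities to test at a fractional point satisfying the basic inequality. We have not measured the effect of this separation rule on running times.
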